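\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\mc}{\mathcal}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm\omega}
\newcommand{\wref}{\bm\omega^{\mathrm{ref}}}
\newcommand{\bO}{\bm\Omega}
\newcommand{\X}{\bm{\mc X}}
\newcommand{\qedd}{\hfill$\blacksquare$}
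\allowdisplaybreaks

\title{A Linearly Convergent Extrapolated Tikhonov Algorithm for Generalized Nash Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a single-layer, semi-decentralized algorithm that selects a generalized Nash equilibrium of a monotone game according to one or several ranked convex criteria. Under the assumptions of Benenati, Ananduta and Grammatico, its limit points are optimal, although no sub-problem is solved exactly. If the problem is semi-algebraic and solvable, the whole sequence converges linearly to the optimal equilibrium closest to a reference point. This requires no sharpness, strong convexity, coercivity or uniqueness, and the tuning only uses a Lipschitz constant. Technically, each agent learns from its own iterates a polynomial equation of the Tikhonov path and evaluates it at zero regularization. We also prove that some structural assumption is necessary: no deterministic first-order algorithm converges to an optimal equilibrium on all infinitely differentiable monotone games.
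\end{abstract}

\section{Introduction}
In a generalized game, self-interested agents minimize coupled cost functions while sharing limited resources, as happens in energy markets, road networks and wireless channels. The standard solution concept is the generalized Nash equilibrium (GNE). Among these equilibria, the variational ones (v-GNEs) price the shared resources equally for all the agents \cite{FK}, and they can be computed by distributed operator splitting \cite{YP}.

A monotone game may have a continuum of v-GNEs, so one would like to compute the best one according to a convex selection function. The hybrid steepest descent method (HSDM) \cite{YO} is used for this purpose in \cite{BAG22}. Building on \cite{FPSL}, Benenati, Ananduta and Grammatico \cite{BAG} give a double-layer Tikhonov algorithm and prove that its iterates are bounded and have optimal limit points \cite[Props. 1--2]{BAG}. Their result requires a coercive selection function and, eventually, exact solutions of the inner problems. It gives neither convergence of the sequence nor a rate.

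Rates have been obtained in the literature on hierarchical variational inequalities (VIs). The $O(k^{-1/4})$ bounds of \cite{KY} on the feasibility and optimality gaps were improved to $O(k^{-1/2})$ in \cite{SY}; see \cite{DMSS,CMS} for more general settings. Under a summability condition on a Fitzpatrick function, \cite{BCCH} and the works discussed therein obtain polynomial last-iterate rates and convergence of the averages or of the iterates. To our knowledge, the only linear rate in this literature is that of \cite{SY}, which needs a strongly monotone upper level, a game that is weakly sharp of order one, and a regularization weight below a threshold set by the sharpness constant. Such sharpness fails already for one agent who minimizes $x^2$ over $[-1,1]$. The obstacle is the regularization bias: it only vanishes with the regularization weight, and a small weight makes the regularized problem slow to solve.

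In this paper, we remove the bias by extrapolation. The agents share their time among regularized problems with \emph{fixed} weights, each of which is solved at a linear rate. For semi-algebraic data, each coordinate of the regularized solution is tied to the weights by a polynomial equation. Finitely many regularized problems identify such an equation, and its value at zero regularization locates the optimal v-GNE. The resulting algorithm keeps the guarantee of \cite{BAG} with one forward-backward step per iteration, and it converges linearly on every solvable semi-algebraic problem, even with several ranked criteria (Proposition \ref{pr:main}). In Section \ref{sec:limits}, we show that smoothness cannot replace semi-algebraicity for any deterministic algorithm.

Several ingredients come from earlier work. Weights on separate scales are used for hierarchical minimization in \cite{Cabot}. Extrapolation in a regularization parameter is classical \cite{FM,Bach}, and algebraic paths are extrapolated to singular endpoints in \cite{MSW}. Concurrent copies of a first-order method appear in \cite{RG}. The recovery of a function by minimizing a regularized Christoffel--Darboux polynomial is due to \cite{Marx}. We use such a polynomial outside the range of the data, with weights that reflect the accuracy of each sample and with a degree chosen online.

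\paragraph*{Notation}
We let $\N=\{1,2,\dots\}$ and use the Euclidean norm. The symbols $\col$, $\proj_K$ and $\dist(\cdot,K)$ denote column stacking, projection and distance. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the running indices.

\paragraph*{Variational inequalities}
A map $\mc T$ is $\mu$-strongly monotone on a closed convex set $K$ if $\langle \mc T(x)-\mc T(y),x-y\rangle\ge\mu\|x-y\|^2$ on $K$, and monotone if this holds with $\mu=0$. The solution set $\SOL(K,\mc T)$ of $\VI(K,\mc T)$ consists of the $x\in K$ with $\langle\mc T(x),y-x\rangle\ge0$ for all $y\in K$, or equivalently $x=\proj_K(x-\rho\mc T(x))$ for any $\rho>0$. For continuous monotone $\mc T$, this set is closed and convex, and it is a singleton if $\mu>0$ \cite[Thms. 2.3.3, 2.3.5]{FP}.

\paragraph*{Semi-algebraic geometry}
A set is semi-algebraic if it is a finite union of sets of the form $\{Q_0=0,Q_1>0,\dots,Q_r>0\}$, with real polynomials $Q_0,\dots,Q_r$. A map is semi-algebraic if its graph is. We use two facts.

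(F1) A set defined from semi-algebraic sets by Boolean operations and quantifiers over real variables is semi-algebraic \cite[Sec. 2.2]{BCR}.

(F2) Let $f,g$ be continuous semi-algebraic functions on a closed semi-algebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g(x)|^{K_1}\le C(1+\|x\|)^{K_2}|f(x)|$ on that set, for some $C>0$ and $K_1,K_2\in\N$ \cite[Prop. 2.6.2, Thm. 2.6.6]{BCR}.

\section{Equilibrium selection as the limit of regularized variational inequalities}
Each agent $i\in\mc I:=\{1,\dots,N\}$ faces the problem
\begin{equation}\label{eq:game}
\min_{x_i\in\mc X_i}J_i(x_i,\bx_{-i})\quad\text{s.t.}\quad\textstyle\sum_{j\in\mc I}(A_jx_j-b_j)\le0,
\end{equation}
where $\mc X_i\subseteq\R^{n_i}$, $A_i\in\R^{m\times n_i}$, $b_i\in\R^m$, and $\bx_{-i}$ collects the decisions of the others. A GNE is a point of $\X:=\prod_i\mc X_i$ that solves these $N$ problems simultaneously.

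\begin{assumption}\label{as:game}
Each $\mc X_i$ is nonempty, closed and convex. On $\X$, each $J_i$ is convex and continuously differentiable in $x_i$, and $F(\bx):=\col((\nabla_{x_i}J_i(\bx))_{i\in\mc I})$ is monotone and Lipschitz continuous.
\end{assumption}

We adopt the communication model of \cite{BAG}. The agents are the nodes of a connected undirected graph with Laplacian $\mc L$, and $J_i$ only involves agent $i$ and its neighbours $\mc N_i$. Agent $i$ holds $\omega_i=(x_i,\lambda_i,\nu_i)\in\Omega_i:=\mc X_i\times\R^m_{\ge0}\times\R^m$, where $\lambda_i$ is a multiplier and $\nu_i$ a consensus variable. For $\bw=(\bx,\bm\lambda,\bm\nu)\in\bO:=\X\times\R^{Nm}_{\ge0}\times\R^{Nm}$, let
\begin{equation}\label{eq:M}
\mc M(\bw):=\begin{bmatrix}F(\bx)+\bm A^\top\bm\lambda\\ \bar{\mc L}\bm\lambda+\bm b-\bm A\bx-\bar{\mc L}\bm\nu\\ \bar{\mc L}\bm\lambda\end{bmatrix},
\end{equation}
with $\bar{\mc L}=\mc L\otimes I_m$, $\bm A=\diag((A_i)_i)$ and $\bm b=\col((b_i)_i)$. This map is Lipschitz continuous and monotone on $\bO$, since it adds to $F$ a constant, a positive semi-definite and a skew-symmetric term. The $\bx$-components of the points of $\mc S_0:=\SOL(\bO,\mc M)$ are v-GNEs \cite[Thm. 2]{YP}. Without coupling constraints, $\bw=\bx$ and $\mc M=F$.

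We consider $p\ge1$ selection functions, in decreasing order of priority, and the sets
\begin{equation}\label{eq:sel}
\mc S_\ell:=\argmin_{\bw\in\mc S_{\ell-1}}\phi_\ell(\bw),\qquad \ell=1,\dots,p.
\end{equation}
The problem in \cite{BAG} is the case $p=1$.

\begin{assumption}\label{as:phi}
Each $\phi_\ell$ is convex and has a Lipschitz continuous gradient on $\bO$, and $\mc S_p\neq\varnothing$.
\end{assumption}

To break the remaining ties, we fix $\wref\in\bO$ and extend \eqref{eq:sel} with $\phi_{p+1}:=\frac12\|\cdot-\wref\|^2$. Then
\[
\mc S_{p+1}=\{\bw^*\},\qquad \bw^*:=\proj_{\mc S_p}(\wref),
\]
and $\mc S_\ell=\SOL(\mc S_{\ell-1},\nabla\phi_\ell)$ for $1\le\ell\le p+1$. Each of our convergence statements uses only one of the next two conditions.

\begin{assumption}\label{as:coercive}
The function $\phi_1$ is coercive on $\bO$.
\end{assumption}

\begin{assumption}\label{as:sa}
The sets $\mc X_i$ and the maps $F|_{\X}$ and $\nabla\phi_\ell|_{\bO}$ are semi-algebraic.
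\end{assumption}

The hypotheses of \cite{BAG} imply Assumptions \ref{as:game}--\ref{as:coercive}: there, compact local sets and Slater's condition give $\mc S_0\ne\varnothing$, and coercivity gives $\mc S_1\ne\varnothing$. Assumption \ref{as:sa} covers polyhedral, second-order cone and semi-definite local constraints, as well as piecewise polynomial costs. As it only concerns gradients, it also covers logarithms of rational functions. The algorithm will not need a semi-algebraic description of the data, nor a bound on its degree.

For $s\in\N$, we define the scales
\begin{equation}\label{eq:eps}
\eps_{1,s}:=2^{-s},\qquad \eps_{\ell+1,s}:=\frac1{1+\log_2(1/\eps_{\ell,s})}.
\end{equation}
They satisfy $\eps_{\ell,s}\le\eps_{\ell+1,s}\le\frac12$. As $s\to\infty$, each of them vanishes and
\begin{equation}\label{eq:scales}
\eps_{\ell,s}^{\theta}=o(\eps_{\ell+1,s}^{K})\qquad\text{for all }\theta,K>0.
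\end{equation}
With $\gamma_{\ell,s}:=\eps_{1,s}\cdots\eps_{\ell,s}$, the regularized operators are
\begin{equation}\label{eq:Ms}
\mc M_s:=\mc M+\textstyle\sum_{\ell=1}^{p+1}\gamma_{\ell,s}\nabla\phi_\ell .
\end{equation}
Since $\mc M_s$ is strongly monotone with modulus $\mu_s:=\gamma_{p+1,s}$, the problem $\VI(\bO,\mc M_s)$ has a unique solution $\bz_s$.

\begin{proposition}\label{pr:path}
Let Assumptions \ref{as:game}--\ref{as:phi} hold.
\begin{enumerate}
\item Under Assumption \ref{as:coercive}, $(\bz_s)_{s\in\N}$ is bounded and its limit points lie in $\mc S_1$.
\item Under Assumption \ref{as:sa}, $\|\bz_s-\bw^*\|=o(\eps_{p+2,s})$.
\end{enumerate}
\end{proposition}

This convergence is slow, and we only use it to tell apart the roots of a polynomial. For $d\in\N$, let $E_d$ consist of the zero vector and of the vectors $a\in\{-d,\dots,d\}^{p+1}$ whose first nonzero entry is positive. For $y\in\R$, define
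\begin{equation}\label{eq:v}
v_{d,s}(y):=\col\Big(\big(y^h\textstyle\prod_{\ell=1}^{p+1}\eps_{\ell,s}^{a_\ell}\big)_{a\in E_d,\ 0\le h\le d}\Big).
\end{equation}
By \eqref{eq:scales}, the products with $a\ne0$ vanish as $s\to\infty$. Hence $v_{d,\infty}(y):=\lim_s v_{d,s}(y)$ exists, and a coefficient vector $c=(c_{a,h})$ has the \emph{limit polynomial}
\[
P_c(y):=\langle c,v_{d,\infty}(y)\rangle=\textstyle\sum_{h=0}^dc_{0,h}y^h .
\]

\begin{lemma}\label{le:alg}
Let Assumptions \ref{as:game}, \ref{as:phi} and \ref{as:sa} hold, and let $z_s$ be a fixed scalar coordinate of $\bz_s$. There exist $d$ and $c$ such that
\begin{equation}\label{eq:rel}
P_c\not\equiv0,\qquad\langle c,v_{d,s}(z_s)\rangle=0\quad\forall s\in\N .
\end{equation}
\end{lemma}

\section{Distributed equilibrium selection by extrapolation}
The agents keep a copy $\by_s$ of their variables for each regularized problem. At iteration $k$, they only update the copy $s$ for which $k/2^{s-1}$ is an odd integer. After $k$ iterations, copy $s$ has thus received
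\[
t_{s,k}:=\lfloor k2^{-s}+\tfrac12\rfloor
\]
updates. Let $L$ be an upper bound on the sum of the Lipschitz constants of $\mc M,\nabla\phi_1,\dots,\nabla\phi_{p+1}$, with $L\ge1$, and set
\[
\rho_s:=\mu_s/L^2,\qquad\beta_s:=1-\mu_s^2/L^2\in(0,1).
\]
An update is the forward-backward step
\begin{equation}\label{eq:fb}
\by_s\leftarrow\proj_{\bO}(\by_s-\rho_s\mc M_s(\by_s)).
\end{equation}
We denote by $\by_s^{(k)}$ the copy after iteration $k$, with $\by_s^{(0)}=\wref$. The output at iteration $k$ is computed from the first
\[
\bar s_k:=\max\{1,\lfloor\tfrac14\log_2k\rfloor\}
\]
copies, within the radius $r_k:=\eps_{p+2,\bar s_k}$ of the last one.

\begin{lemma}\label{le:fb}
Under Assumptions \ref{as:game}--\ref{as:phi}, for all $s,k\in\N$,
\[
\|\by_s^{(k)}-\bz_s\|^2\le\beta_s^{t_{s,k}}\|\wref-\bz_s\|^2 .
\]
Moreover, for $s=\bar s_k$ and $k\to\infty$, $\beta_s^{t_{s,k}}=o(r_k^2)$.
\end{lemma}

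We now describe the extrapolation, which acts on one scalar coordinate at a time.

\begin{definition}\label{def:E}
Given $k\in\N$ and $y_1,\dots,y_{\bar s_k}\in\R$, let
\begin{align}
H_d&:=I+\textstyle\sum_{s=1}^{\bar s_k}2^{-s}\beta_s^{-t_{s,k}}\,v_{d,s}(y_s)v_{d,s}(y_s)^\top,\label{eq:H}\\
\kappa_d(y)&:=v_{d,\infty}(y)^\top H_d^{-1}v_{d,\infty}(y),\notag\\
\tau_d&:=\textstyle\sum_{h=0}^d[H_d^{-1}]_{(0,h),(0,h)} .\notag
\end{align}
Take the smallest $d\in\{1,\dots,\bar s_k\}$ with $\tau_d\ge1/k$. Then $\mc E_k(y_1,\dots,y_{\bar s_k})$ is any point of $[y_{\bar s_k}-r_k,y_{\bar s_k}+r_k]$ at which $\kappa_d$ is within $2^{-k}$ of its minimum over this interval. If there is no such $d$, it is $y_{\bar s_k}$.
\end{definition}

The ellipsoid $\{c\mid c^\top H_dc\le1\}$ contains the equations that fit the data up to their known accuracy, and $\kappa_d(y)$ is the largest value of $P_c(y)^2$ over it. The test on $\tau_d$ detects the first degree at which one of these equations has a non-negligible limit polynomial.

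\begin{lemma}\label{le:extra}
Let the real sequence $(z_s)_{s\in\N}$ satisfy \eqref{eq:rel} for some $d$ and $c$, and let $|z_s-z^*|=o(\eps_{p+2,s})$. Suppose that $|y_s^{(k)}-z_s|^2\le R^2\beta_s^{t_{s,k}}$ for some $R$ and all $s,k$. Then, for some $q\in(0,1)$,
\[
|\mc E_k(y_1^{(k)},\dots,y_{\bar s_k}^{(k)})-z^*|\lesssim q^k .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Extrapolated Tikhonov method for GNE selection}
\label{alg}
\textbf{Initialization.} Every copy $\by_s$ equals $\wref$ until its first update.

\textbf{Iteration: for $k\in\N$.} Let $s$ be such that $k/2^{s-1}$ is an odd integer, and write $\by_s=(\bx,\bm\lambda,\bm\nu)$.

\textbf{Coordinator:} send to each agent $i$ its block $(g_i^x,g_i^\lambda,g_i^\nu)$ of $\sum_{\ell=1}^{p+1}\gamma_{\ell,s}\nabla\phi_\ell(\by_s)$.

\textbf{Each agent $i\in\mc I$:}
\begin{enumerate}
\item Receive $(x_j,\lambda_j,\nu_j)$ from $j\in\mc N_i$.
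\item Replace its block of $\by_s$ by
{\small
\begin{align*}
x_i^+&=\proj_{\mc X_i}\big[x_i-\rho_s(\nabla_{x_i}J_i(\bx)+A_i^\top\lambda_i+g_i^x)\big],\\
\lambda_i^+&=\proj_{\R^m_{\ge0}}\big[\lambda_i-\rho_s\big(b_i-A_ix_i+g_i^\lambda\\
&\qquad\qquad+\textstyle\sum_{j\in\mc N_i}(\lambda_i-\lambda_j-\nu_i+\nu_j)\big)\big],\\
\nu_i^+&=\nu_i-\rho_s\big(\textstyle\sum_{j\in\mc N_i}(\lambda_i-\lambda_j)+g_i^\nu\big).
\end{align*}}
\item Apply $\mc E_k$ to each of its own coordinates of $\by_1,\dots,\by_{\bar s_k}$, and stack the results in $\hat\omega_i^{(k)}$.
\item Output $\omega_i^{(k)}=\proj_{\Omega_i}(\hat\omega_i^{(k)})$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} combines \eqref{eq:fb} with Definition \ref{def:E}. The following is our main result.

\begin{proposition}\label{pr:main}
Let Assumptions \ref{as:game}--\ref{as:phi} hold and let $(\bw^{(k)})_{k\in\N}$ be the output of Algorithm \ref{alg}.
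\begin{enumerate}
\item Under Assumption \ref{as:coercive}, the sequence is bounded and its limit points lie in $\mc S_1$.
\item Under Assumption \ref{as:sa}, there exist $C>0$ and $q\in(0,1)$ such that
\begin{equation}\label{eq:linear}
\|\bw^{(k)}-\proj_{\mc S_p}(\wref)\|\le Cq^k\qquad\forall k\in\N .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
An iteration takes one evaluation of $F$ and of each $\nabla\phi_\ell$, and one round of messages of fixed dimension. Thus, $O(\log(1/\epsilon))$ evaluations and rounds bring the output within distance $\epsilon$ of $\bw^*$. The agents store at most $1+\log_2k$ copies. Step 3 is local: it inverts matrices and minimizes a univariate polynomial, and under Assumption \ref{as:sa} their sizes are eventually constant. The coordinator checks no stopping condition, and it is unnecessary if the $\phi_\ell$ are separable.
\end{remark}

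\begin{remark}
The constants in \eqref{eq:linear} depend on the instance, in particular on the degree of its equations and on the number of copies that identify them, and they may be poor. The analysis assumes exact arithmetic, and the weights in \eqref{eq:H} grow geometrically. We make no claim on the performance in fixed precision.
\end{remark}

\section{Theoretical limits and comparison with the existing methods}
\label{sec:limits}
One may ask whether a better algorithm converges without Assumption \ref{as:sa}, or has constants that only depend on the dimension, the diameter and the Lipschitz constants. Both answers are negative.

Consider three agents with $\X=[-1,1]^3$, no coupling constraints, $p=1$ and $\phi_1(\bx)=x_2$. Let $\mathfrak G$ be the class of such games whose pseudogradient is monotone and $2$-Lipschitz on $\X$. All of them satisfy Assumptions \ref{as:game}--\ref{as:coercive}. A \emph{deterministic algorithm} chooses at each iteration a point of $\X$, receives the value of $F$ and all the derivatives that exist there, and outputs $\bx^{(k)}\in\R^3$. Its choices are arbitrary functions of the answers received. Methods with several evaluations per iteration are included, by repeating outputs.

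\begin{proposition}\label{pr:lower}
For every deterministic algorithm:
\begin{enumerate}
\item there is a game in $\mathfrak G$, with $F$ of class $C^\infty$, on which $(\bx^{(k)})_{k\in\N}$ does not converge to a point of $\mc S_1$;
\item for every $k\in\N$, there is a game in $\mathfrak G$ that satisfies Assumption \ref{as:sa} and on which $\dist(\bx^{(k)},\mc S_1)\ge1$.
\end{enumerate}
\end{proposition}

The first statement shows that, in Proposition \ref{pr:main}.1, optimality of the limit points cannot be upgraded to convergence. It applies to all deterministic algorithms, whereas the smooth counterexamples in \cite{BP} concern specific methods and paths. The second statement is in the spirit of the intractability result of \cite{Zhang} for simple bilevel optimization. Both follow from a resisting oracle argument \cite{NY}.

Table \ref{tab} compares the guarantees. The bound \eqref{eq:linear} controls the distance to the solution, so the residual and the absolute errors in all the $\phi_\ell$ also decay linearly. It does not supersede the $O(k^{-1/2})$ gap bounds of \cite{SY}, which have explicit constants and need no semi-algebraicity. We also leave aside cutting-plane methods \cite{NY}, which achieve dimension-dependent linear rates on convex problems by letting a single solver operate on the whole decision space.

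\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|l|l}
Method & Main extra hypotheses & Guarantee\\\hline
\cite{BAG} & coercivity, & optimal limit points\\
 & eventually exact solves & \\\hline
\cite{SY} & bounded domain & gaps $O(k^{-1/2})$\\\hline
\cite{SY} & strong convexity, known & linear rate\\
 & sharpness of order one & \\\hline
\cite{BCCH} & Fitzpatrick summability, & residual $O(k^{-\delta})$, $\delta<1$,\\
 & boundedness & averages converge\\\hline
Alg. \ref{alg} & coercivity & optimal limit points\\\hline
Alg. \ref{alg} & semi-algebraic data & linear rate, any $p$
\end{tabular}
\caption{Guarantees for equilibrium selection in monotone games.}
\label{tab}
\end{table}

\section{Illustrative example}
Consider one agent with $\mc X_1=[-1,1]$ and $F(x)=x^d$, for an odd $d\in\N$. Let $p=1$, $\phi_1(x)=\frac12(x-1)^2$ and $\wref=0$. The only equilibrium is $0$. The game is not weakly sharp in the sense of \cite{SY}, because $F(0)=0$.

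With exact inner solutions, the interior iterates of the method in \cite{BAG} satisfy
\[
\gamma_k(1-x^{(k+1)})=(x^{(k+1)})^d+\alpha(x^{(k+1)}-x^{(k)}),
\]
where $\alpha>0$ and $\sum_k\gamma_k=\infty$. If $\sum_k|x^{(k)}|$ were finite, this identity would hold for all large $k$ and would make $(\gamma_k)_k$ summable. Hence, no admissible tuning gives a linear rate, even for $d=1$. The same argument applies to the HSDM, for which $\gamma_k(1-\mc T(x^{(k)}))=x^{(k+1)}-\mc T(x^{(k)})$ with $|\mc T(x)|\le|x|$.

The regularized solutions instead satisfy
\[
z_s^d+\eps_{1,s}(z_s-1)+\eps_{1,s}\eps_{2,s}z_s=0 .
\]
This is an equation of the form \eqref{eq:rel}, and the only root of its limit polynomial $y^d$ is the equilibrium. Algorithm \ref{alg} converges linearly for every $d$, without knowing $d$. Proposition \ref{pr:main}.2 also applies to all the instances simulated in \cite[Sec. V]{BAG}, which have affine pseudogradients, box constraints and quadratic selection functions.

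\section{Conclusion}
In semi-algebraic monotone games, the optimal variational equilibrium can be computed at a linear rate by a semi-decentralized first-order method, since each agent can remove the Tikhonov bias from its own coordinates. For general smooth games, optimal limit points are attainable, but convergence of the whole sequence cannot be guaranteed by any deterministic first-order method. Explicit constants for structured games and an extrapolation that is stable in fixed precision remain open.

\appendices
\section{Proof of Proposition \ref{pr:path}}
We drop the index $s$ and write $e:=\|\bz-\bw^*\|$. On $\bO$, define
\begin{align*}
g_\ell(\bw)&:=\langle\nabla\phi_\ell(\bw),\bw-\bw^*\rangle,\quad \delta_\ell(\bw):=\dist(\bw,\mc S_\ell),\\
f_0(\bw)&:=\|\bw-\proj_{\bO}(\bw-\mc M(\bw))\| .
\end{align*}
An omitted argument is $\bz$. Note that $\delta_\ell\le e$ for all $\ell$. Since $\bz\in\SOL(\bO,\mc M_s)$, $\mc M$ is monotone and $\bw^*\in\mc S_0$,
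\begin{equation}\label{eq:k1}
\begin{aligned}
\textstyle\sum_{\ell=1}^{p+1}\gamma_\ell g_\ell&\le-\langle\mc M(\bz),\bz-\bw^*\rangle\\
&\le-\langle\mc M(\bw^*),\bz-\bw^*\rangle\le0 .
\end{aligned}
\end{equation}
From $\bz=\proj_{\bO}(\bz-\mc M_s(\bz))$ and the nonexpansiveness of the projection,
\begin{equation}\label{eq:k2}
f_0\le\|\textstyle\sum_\ell\gamma_\ell\nabla\phi_\ell(\bz)\|\lesssim\eps_1(1+e).
\end{equation}
As $\nabla\phi_\ell$ is monotone and $\bw^*\in\SOL(\mc S_{\ell-1},\nabla\phi_\ell)$,
\begin{align*}
g_\ell&\ge\langle\nabla\phi_\ell(\bw^*),\bz-\bw^*\rangle\\
&\ge\langle\nabla\phi_\ell(\bw^*),\bz-\proj_{\mc S_{\ell-1}}(\bz)\rangle .
\end{align*}
For $\ell=p+1$, the first inequality has slack $e^2$. With $B:=\max_\ell\|\nabla\phi_\ell(\bw^*)\|$, we get
\begin{equation}\label{eq:k3}
g_\ell\ge-B\delta_{\ell-1},\qquad g_{p+1}\ge e^2-B\delta_p .
\end{equation}

1) Convexity, \eqref{eq:k1} and \eqref{eq:k3} give
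\[
\phi_1(\bz)-\phi_1(\bw^*)\le g_1\le pB\eps_2e .
\]
A coercive convex function grows at least linearly, and $\eps_2\to0$, so $e$ is bounded. Then $f_0\to0$ by \eqref{eq:k2}, and $\limsup_s\phi_1(\bz_s)\le\phi_1(\bw^*)$. Hence, all the limit points lie in $\mc S_1$.

2) For $1\le\ell\le p$, let $f_\ell:=\delta_{\ell-1}+\max\{g_\ell,0\}$. If $f_\ell(\bw)=0$, then $\bw\in\mc S_{\ell-1}$ and $\phi_\ell(\bw)\le\phi_\ell(\bw^*)$, so $\bw\in\mc S_\ell$. Likewise, $f_0$ only vanishes on $\mc S_0$. By (F1), the sets $\mc S_\ell$ and the continuous functions $f_\ell,\delta_\ell$ are semi-algebraic. Thus, for $0\le\ell\le p$, (F2) gives exponents such that
\begin{equation}\label{eq:loj}
\delta_\ell^{K_1}\lesssim(1+e)^{K_2}f_\ell .
\end{equation}
Let $\Sigma:=\sum_{h=1}^{p+1}\gamma_h\delta_{h-1}$. By \eqref{eq:k1}, $\sum_h\gamma_h(g_h+B\delta_{h-1})\le B\Sigma$, and the summands are nonnegative by \eqref{eq:k3}. Therefore,
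\begin{equation}\label{eq:k4}
\mu e^2\le B\Sigma,\qquad\gamma_\ell\max\{g_\ell,0\}\le B\Sigma .
\end{equation}

We prove by induction on $\ell=1,\dots,p+1$ that $\delta_{\ell-1}\lesssim\eps_\ell^\theta$ for some $\theta\in(0,1]$. Suppose that this holds for all the indices $1\le h<\ell$, which is no assumption if $\ell=1$. By \eqref{eq:scales}, these indices satisfy
\begin{equation}\label{eq:k5}
\gamma_h\delta_{h-1}\lesssim\mu\,\eps_h^\theta\,\eps_{h+1}^{-p}\lesssim\mu\,\eps_{p+1}.
\end{equation}
The other terms of $\Sigma$ are at most $\gamma_\ell e$ each, so $\Sigma\lesssim\mu+\gamma_\ell e$. Let $\Lambda:=\gamma_\ell/\mu$, and note that $1\le\Lambda\le\eps_{\ell+1}^{-p}$. From \eqref{eq:k4}, $e^2\lesssim1+\Lambda e$. It follows that
\[
1+e\lesssim\Lambda,\qquad\Sigma\lesssim\gamma_\ell\Lambda .
\]
Next, $f_{\ell-1}\lesssim\eps_\ell\Lambda$. For $\ell=1$, this is \eqref{eq:k2}. For $\ell\ge2$, it follows from $\delta_{\ell-2}\lesssim\eps_{\ell-1}^\theta\lesssim\eps_\ell$ and from $\max\{g_{\ell-1},0\}\le B\Sigma/\gamma_{\ell-1}\lesssim\eps_\ell\Lambda$. By \eqref{eq:loj} and \eqref{eq:scales},
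\[
\delta_{\ell-1}^{K_1}\lesssim\eps_\ell\Lambda^{K_2+1}\lesssim\eps_\ell^{1/2},
\]
which completes the induction after decreasing $\theta$.

Now \eqref{eq:k5} holds for all $h\le p$, and $\delta_p\lesssim\eps_{p+1}^\theta$. Hence $\Sigma\lesssim\mu\eps_{p+1}^\theta$, and \eqref{eq:k4} gives $e^2\lesssim\eps_{p+1}^\theta=o(\eps_{p+2}^2)$. \qedd

\section{Proof of Lemma \ref{le:alg}}
Replace the scales in \eqref{eq:Ms} by an arbitrary vector $\bm\eps\in(0,1)^{p+1}$, and let $z(\bm\eps)$ be the chosen coordinate of the unique solution of the resulting VI. By (F1), the graph of $z(\cdot)$ is a finite union of nonempty sets $\{Q_0=0,Q_1>0,\dots,Q_r>0\}$. A graph has empty interior, so $Q_0\not\equiv0$ for each of these sets. The product $Q$ of these polynomials $Q_0$ is nonzero, and $Q(\bm\eps,z(\bm\eps))=0$ for all $\bm\eps$.

Write $Q(\bm\eps,y)=\sum_a\bm\eps^aQ^{a}(y)$ in multi-index notation, and let $a^\circ$ be the lexicographically smallest index with $Q^{a^\circ}\not\equiv0$. For $d:=\deg Q$, every index with $Q^a\not\equiv0$ satisfies $a-a^\circ\in E_d$. The coefficient vector $c$ of $\bm\eps^{-a^\circ}Q$ then satisfies \eqref{eq:rel}, with $P_c=Q^{a^\circ}$. \qedd

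\section{Proof of Lemma \ref{le:fb}}
On $\bO$, the map $\mc M_s$ is $\mu_s$-strongly monotone and $L$-Lipschitz, and $\bz_s$ is a fixed point of \eqref{eq:fb}. Each update therefore multiplies $\|\by_s-\bz_s\|^2$ by at most $1-2\rho_s\mu_s+\rho_s^2L^2=\beta_s$.

For $k\ge16$ and $s=\bar s_k$, we have $k\ge16^s$, so $t_{s,k}\ge8^s$. Since $\mu_s\ge2^{-s}(1+s)^{-p}$,
\[
\beta_s^{t_{s,k}}\le\exp\big(-2^s(1+s)^{-2p}L^{-2}\big)=o((1+s)^{-2}).
\]
The claim follows from $r_k\ge\eps_{2,s}=(1+s)^{-1}$. \qedd

\section{Proof of Lemma \ref{le:extra}}
Let $\hat y^{(k)}$ be the value returned by $\mc E_k$. The constants below may depend on $d$, but not on $s$ or $k$. For $d\in\N$, consider the subspace of exact equations
\[
\mc K_d:=\{c\mid\langle c,v_{d,s}(z_s)\rangle=0\ \ \forall s\in\N\}.
\]
Letting $s\to\infty$ shows that
\begin{equation}\label{eq:root}
P_c(z^*)=0\qquad\forall c\in\mc K_d .
\end{equation}
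By \eqref{eq:rel}, there is a smallest $d_0$ such that $\mc K_{d_0}$ contains a vector $\bar c$ with $P_{\bar c}\not\equiv0$.

All the numbers $z_s$ and $y_s^{(k)}$ lie in a bounded interval, and the products in \eqref{eq:v} are bounded in $s$. Hence,
\begin{equation}\label{eq:pert}
\|v_{d,s}(y_s^{(k)})-v_{d,s}(z_s)\|^2\lesssim\beta_s^{t_{s,k}} .
\end{equation}
We also use the identity
\begin{equation}\label{eq:var}
v^\top H_d^{-1}v=\max\{\langle c,v\rangle^2\mid c^\top H_dc\le1\}.
\end{equation}

\emph{Step 1: upper bounds.} Fix $d$. The vectors $v_{d,s}(z_s)$, $s\in\N$, lie in a finite-dimensional space, so those with $s\le s_d$ span $\mc K_d^\perp$, for some finite $s_d$. Thus, for all $c$,
\begin{equation}\label{eq:span}
\dist(c,\mc K_d)^2\lesssim\max_{s\le s_d}\langle c,v_{d,s}(z_s)\rangle^2 .
\end{equation}
Let $k$ be so large that $\bar s_k\ge s_d$, and let $c^\top H_dc\le1$. By \eqref{eq:H}, $\|c\|\le1$ and $\langle c,v_{d,s}(y_s^{(k)})\rangle^2\le2^s\beta_s^{t_{s,k}}$ for $s\le s_d$. Combining this with \eqref{eq:pert}, \eqref{eq:span} and $t_{s,k}\ge k2^{-s}-1$, we find
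\[
\dist(c,\mc K_d)^2\lesssim\varrho_d^k,\qquad\varrho_d:=\max_{s\le s_d}\beta_s^{2^{-s}}<1 .
\]
By \eqref{eq:root}, $v_{d,\infty}(z^*)$ is orthogonal to $\mc K_d$, so \eqref{eq:var} gives
\begin{equation}\label{eq:up}
\kappa_d(z^*)\lesssim\varrho_d^k .
\end{equation}
If $d<d_0$, the coordinate vectors with indices $(0,h)$ are orthogonal to $\mc K_d$ as well, and the same argument gives $\tau_d\lesssim\varrho_d^k$.

\emph{Step 2: lower bounds.} Since $\bar c\in\mc K_{d_0}$, \eqref{eq:H} and \eqref{eq:pert} give $\bar c^\top H_{d_0}\bar c\lesssim1+\sum_s2^{-s}$. This quantity is therefore at most a constant $C_0$, for all $k$. By \eqref{eq:var},
\begin{equation}\label{eq:low}
\kappa_{d_0}(y)\ge\frac{P_{\bar c}(y)^2}{C_0}\ \ \forall y,\qquad\tau_{d_0}\ge\frac{\sum_h\bar c_{0,h}^2}{C_0}>0 .
\end{equation}

\emph{Step 3: conclusion.} For large $k$, we have $\bar s_k\ge d_0$, $\tau_{d_0}\ge1/k$, and $\tau_d<1/k$ for all $d<d_0$. Hence, Definition \ref{def:E} selects the degree $d_0$. By the hypotheses and the second claim of Lemma \ref{le:fb}, $|y_{\bar s_k}^{(k)}-z^*|=o(r_k)$. The search interval thus eventually contains $z^*$, and $|\hat y^{(k)}-z^*|\le2r_k\to0$.

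As $P_{\bar c}$ is nonzero and has degree at most $d_0$, we have $|y-z^*|^{d_0}\lesssim|P_{\bar c}(y)|$ in a neighbourhood of $z^*$. By \eqref{eq:low} and \eqref{eq:up}, for large $k$,
\begin{align*}
|\hat y^{(k)}-z^*|^{2d_0}&\lesssim\kappa_{d_0}(\hat y^{(k)})\\
&\le\kappa_{d_0}(z^*)+2^{-k}\lesssim\varrho_{d_0}^k+2^{-k}.
\end{align*}
The claim holds with $q=\max\{\varrho_{d_0},\frac12\}^{1/(2d_0)}$, after enlarging the constant to cover the remaining finitely many $k$. \qedd

\section{Proof of Proposition \ref{pr:main}}
By \eqref{eq:M} and \eqref{eq:Ms}, Step 2 of Algorithm \ref{alg} is the update \eqref{eq:fb}. In both cases, $R:=\sup_s\|\wref-\bz_s\|$ is finite by Proposition \ref{pr:path}.

1) Each coordinate of $\hat\bw^{(k)}$ is within $r_k$ of that of $\by_{\bar s_k}^{(k)}$. Since $r_k\to0$ and $\bz_{\bar s_k}\in\bO$, Lemma \ref{le:fb} gives
\[
\|\bw^{(k)}-\bz_{\bar s_k}\|\le\|\hat\bw^{(k)}-\bz_{\bar s_k}\|\to0 .
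\]
As $\bar s_k\to\infty$, the claim follows from Proposition \ref{pr:path}.1.

2) By Proposition \ref{pr:path}.2 and Lemmas \ref{le:alg} and \ref{le:fb}, each coordinate satisfies the hypotheses of Lemma \ref{le:extra}, where $z^*$ is the corresponding coordinate of $\bw^*$. Let $q$ be the largest of the finitely many resulting factors. Since $\bw^*\in\bO$, we obtain $\|\bw^{(k)}-\bw^*\|\le\|\hat\bw^{(k)}-\bw^*\|\lesssim q^k$. \qedd

\section{Proof of Proposition \ref{pr:lower}}
A continuous monotone map $F$ on $\X$ is the pseudogradient of the costs $J_i(\bx)=\int_0^{x_i}F_i(t,\bx_{-i})\,dt$, which are convex in $x_i$. It therefore suffices to construct $F$. We start from $F(\bx)=(0,0,x_3)$ and add perturbations while the algorithm runs.

\emph{The perturbations.} Let $\psi(t)=0$ for $t\le0$. For $t>0$, let $\psi(t)=\exp(-1/t)$ in case 1) and $\psi(t)=t^2$ in case 2). In both cases, $\psi^2\le\psi'$ on $(-\infty,1]$. A \emph{bump} is a compactly supported function $\chi\ge0$ on $\R$, which is $C^\infty$ in case 1), and $C^1$ and piecewise polynomial with finitely many pieces in case 2). For $r\in\N$, let
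\[
\pi_r(\bx):=-3^{-r}\big(2+(-1)^rx_1\big)-x_2 .
\]
On $\X$, we have $\pi_r\le\pi_{r+1}\le1$. With $c>0$ and a bump $\chi$, the perturbations are
\begin{align*}
(\mathrm A)\quad&G(\bx)=(0,0,c\chi(x_3)^2),\\
(\mathrm B_r)\quad&G(\bx)=c\chi(x_3)^2\psi(\pi_r(\bx))\nabla\pi_r .
\end{align*}
For type $\mathrm B_r$, $\bu\in\R^3$ and $\xi:=\langle\nabla\pi_r,\bu\rangle$, the Jacobian satisfies on $\X$
\[
\langle DG\,\bu,\bu\rangle=c(\chi^2\psi'\xi^2+2\chi\chi'\psi\xi u_3)\ge-c(\chi')^2u_3^2,
\]
where we use $\psi'\ge\psi^2$ and complete the square. For type A, $\langle DG\,\bu,\bu\rangle=2c\chi\chi'u_3^2$.

In the $h$-th perturbation, we take $c$ so small that $\langle DG\,\bu,\bu\rangle\ge-2^{-h-1}u_3^2$ and that $G$ and $DG$ have norm at most $2^{-h-1}$ on $\X$. In case 1), we impose this bound on all the derivatives up to order $h$. Every partial sum is then monotone and $2$-Lipschitz. In case 1), so is the full sum, which is $C^\infty$. For each of these maps, $F_3$ only depends on $x_3$, $F_3'\ge\frac12$ and $|F_3-x_3|\le\frac12$. Hence, $F_3$ has a unique zero $\zeta$, which lies in $[-\frac12,\frac12]$.

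\emph{The oracle.} We maintain an open interval $U$, initially $(-1,1)$, that contains the current zero $\zeta$. Each bump is supported in the current $U$ and is positive at $\zeta$. After each perturbation of type $\mathrm B_r$, we shrink $U$ around $\zeta$ so that its bump is positive on the closure of $U$. We set $r=1$, apply $\mathrm B_1$, and act as follows at iteration $k$.
\begin{itemize}
\item If the query $\bx$ has $x_3=\zeta$, we apply A, with $c$ so small that the zero moves but stays in $U$.
\item We shrink $U$ around $\zeta$ so that its closure excludes $x_3$, and we answer with the current $F$.
\item If the output satisfies $(-1)^rx_1^{(k)}\ge\frac12$, we increase $r$ by one and apply $\mathrm B_r$.
\end{itemize}
Each perturbation vanishes in a neighbourhood of all the queries already answered. The algorithm thus produces the same outputs when it is run on the final map $F$. The zeros $\zeta$ converge to that of the final $F_3$, which consequently lies in the closure of every $U$. All the bumps of type B are positive there.

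\emph{The equilibria.} Suppose that $r$ has a final value. Every equilibrium has $x_3=\zeta$, where $\zeta$ is now the final zero. Take $\bx\in\X$ with $x_3=\zeta$. If $\pi_r(\bx)\le0$, then $F(\bx)=0$. If $\pi_r(\bx)>0$, let $\hat\bx=(0,0,\zeta)$, at which all the $\pi_j$ are negative. For some constants $c_j>0$,
\[
\langle F(\bx),\hat\bx-\bx\rangle=\sum_{j\le r}c_j\psi(\pi_j(\bx))\big(\pi_j(\hat\bx)-\pi_j(\bx)\big)<0 .
\]
Hence, $\mc S_0=\{\bx\in\X\mid x_3=\zeta,\ \pi_r(\bx)\le0\}$ and
\begin{equation}\label{eq:opt}
\mc S_1=\{((-1)^r,-3^{1-r},\zeta)\}.
\end{equation}

1) If $r$ increases infinitely often, then $x_1^{(k)}\ge\frac12$ and $x_1^{(k)}\le-\frac12$ both occur infinitely often, and the outputs do not converge. Otherwise, $(-1)^rx_1^{(k)}<\frac12$ for all large $k$, and the outputs do not converge to the point in \eqref{eq:opt}.

2) Stop the construction after iteration $k$. If $(-1)^rx_1^{(k)}>0$, increase $r$ once more and apply $\mathrm B_r$. The resulting $F$ is a finite sum of semi-algebraic maps, and \eqref{eq:opt} gives $\dist(\bx^{(k)},\mc S_1)\ge1$. \qedd

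\end{document}
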